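\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\BMO}{\mathcal{H}_{\mathrm{BMO}}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the representative agent theorem\\
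under relative performance concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bielagk, Lionnet and dos Reis showed that, when agents measure risk by convex
Backward Stochastic Differential Equations (BSDEs) and compare their gains with
those of their peers, the equilibrium market price of a non-tradable risk can be
read off the BSDE of one representative agent. We give a short, self-contained
proof, based on a linear change of portfolio variables and one supermartingale
inequality.

As in the original theorem, the aggregated BSDE must have a bounded solution,
and the candidate price of risk must define a pricing measure under which the
market is complete and the candidate strategies are square integrable. No BMO
condition is needed. We take risk processes of class (D) under the pricing
measure. The equilibrium is unique if the comparison theorem holds in this
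class. Without comparison, it is unique among equilibria whose residual risks
are bounded from below. An entropic example shows that uniqueness can fail when
both conditions are dropped.
\end{abstract}

\section{Introduction}

Investors are often judged by how they fare against their peers. Portfolio games
in which each player subtracts a fraction of the others' average gains from her
own were studied in \cite{ET15} and \cite{FdR11}, with given asset prices. A
separate line of work asks how a derivative on a non-tradable risk, such as the
weather, is priced by supply and demand. In \cite{HPdR10} this is answered by
merging the agents into a single one through the inf-convolution of risk
measures of \cite{BEK05}. The two questions were brought together by Bielagk,
Lionnet and dos Reis in \cite{BLR17}.

In their model, $N$ agents trade a stock, whose price is given, and a derivative,
whose price must clear the market. Agent $a$ has an endowment $H^a$, a concern
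rate $\lambda^a\in[0,1]$ and a risk measure $\rho^a$ defined by a BSDE. Writing
$V(\pi)$ for the gains of a strategy $\pi$, she minimizes
\[
 \rho^a\Big(H^a+V_T(\pi^a)-\frac{\lambda^a}{N-1}\sum_{b\ne a}V_T(\pi^b)\Big).
\]
The main result, \cite[Theorem 4.5]{BLR17}, identifies the equilibrium market
price of risk through the optimal investment problem of a suitably weighted
representative agent. In this paper we prove that theorem again, by a shorter
route.

\textbf{Methodology and content of the paper.}
The original proof solves three optimization problems: one for each agent, one
for a representative agent who trades the stock only, and one for a
representative agent who trades both assets. It then matches their solutions. On
the way it uses well-posedness and comparison for linear BSDEs with BMO
coefficients, the expansion of an $N\times N$ determinant, and regularity results
for inf-convolutions (Theorems 3.2 and 3.5 and Lemmas 3.4, 4.1, 4.7 and 4.8
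there).

We take as the control the exposure $X$ that an agent leaves \emph{unhedged}.
Under the pricing measure for a price of risk $\theta$, the driver of her
residual risk is then $g(t,X)+\ip{\theta}{X}$, and her portfolio does not appear
in it. In a complete market she therefore acts optimally exactly when
$\nabla g(t,X)=-\theta$. Equality of the gradients is also what characterizes an
optimal splitting in an inf-convolution. So existence follows by splitting the
representative agent's exposure, and uniqueness by averaging the agents'
exposures. The game enters only through one linear identity. From stochastic
analysis we need Girsanov's theorem, martingale representation and localization.
No result of \cite{BLR17} is used.

Several ingredients are borrowed. The weights, the representative agent, the
formula for the price of risk and the averaging of the individual BSDEs are from
\cite{BLR17}, which builds on \cite{HPdR10} and \cite{BEK05}. For given prices,
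B\"auerle and G\"oll \cite{BG23} reduce such games to single-agent problems and
solve the resulting linear system by summation; Lemma \ref{lem:net} is their
argument. Lemma \ref{lem:opt}(a) is a form of the usual verification argument for
convex BSDEs, see \cite{EPQ97} and \cite[Lemma 2.3]{DHB11}. Our contribution is
to show that these elementary facts, with a direct perturbation argument in
Lemma \ref{lem:opt}(b), give the whole theorem.

\textbf{Findings.}
We keep the structural hypotheses of \cite{BLR17}: a bounded solution of the
aggregated BSDE, market completeness and integrability of the candidate
strategies. For existence, the candidate price of risk need only define a
probability measure. The BMO conditions, and uniqueness and comparison for the
aggregated BSDE, can be dropped.

The uniqueness argument in \cite{BLR17} applies to competing prices of risk that
satisfy the same BMO and completeness conditions as the candidate. Ours applies
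to every competitor whose residual risks are bounded from below, which includes
those. It applies to all competitors if comparison holds in the class where risks
are computed, for us class (D) under the pricing measure. An example modelled on
one of Schachermayer \cite{Sch03} shows that some condition of this kind is
needed.

\textbf{Organization of the paper.}
Section \ref{sec:model} recalls the model. Section \ref{sec:single} treats one
agent, and then the game, for a fixed price of risk. Section \ref{sec:main}
states and proves the theorem. Section \ref{sec:example} contains the example,
which the proof does not use, and Section \ref{sec:concl} concludes. Numbered
references to \cite{BLR17} and \cite{DHB11} follow the arXiv versions.

\section{The model}\label{sec:model}

The set of agents is $\bA=\{1,\dots,N\}$ with $N\ge2$, and the horizon is
$T<\infty$. Notation and the textbook facts (F1)--(F5) are collected in Appendix
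\ref{app}.

\subsection{The market}

Let $W=(W^S,W^R)$ be a two-dimensional Brownian motion under $\bP$, with augmented
filtration $(\cF_t)$. The component $W^R$ drives the external risk. The stock
follows
\[
 \ud S_t=\mu^S_tS_t\,\ud t+\ip{\sigma_t}{\ud W_t},\qquad
 \sigma_t:=(\sigma^S_tS_t,0),\qquad \sigma^S>0,\quad S_0>0 .
\]
At time $T$ the derivative pays $H^D$ and agent $a$ receives $H^a$. As in
\cite[Section 3.4]{BLR17}, a supply of $n$ units of the derivative is absorbed into
the endowments. Thus our $H^a$ is their $H^a+\frac nNH^D$, and the net supply is
zero.

\begin{assumption}[Standing assumption on the market]
The processes $\mu^S$, $\sigma^S$ and $\theta^S:=\mu^S/\sigma^S$ are bounded, and so
are the $\cF_T$-measurable variables $H^D$ and $H^a$.
\end{assumption}

A \emph{market price of risk} (MPR) is a process $\theta=(\theta^S,\theta^R)$ for
which the stochastic exponential of $-\int\ip{\theta}{\ud W}$ is a positive
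martingale on $[0,T]$. It defines a measure $\bP^\theta\sim\bP$ and a
$\bP^\theta$-Brownian motion $W^\theta=W+\int\theta\,\ud t$. The price of the
derivative is $B_t=\bE^\theta[H^D|\cF_t]$. Hence
$\ud S=\ip{\sigma}{\ud W^\theta}$ and $\ud B=\ip{\kappa}{\ud W^\theta}$, where
$\kappa=(\kappa^S,\kappa^R)$ depends on $\theta$.

A strategy $\pi=(\pi^1,\pi^2)$ holds $\pi^1$ stocks and $\pi^2$ derivatives. Its
\emph{exposure} and its gains are
\[
 \zeta(\pi):=\pi^1\sigma+\pi^2\kappa,\qquad
 V_t(\pi):=\int_0^t\ip{\zeta_s(\pi)}{\ud W^\theta_s}.
\]
The strategy is \emph{integrable} if $\zeta(\pi)\in\cH^2(\bP^\theta)$. The market
is \emph{complete} under $\theta$ if $\kappa^R\neq0$ a.e. In that case every
$\bR^2$-valued process is the exposure of exactly one strategy.

\subsection{Preferences and equilibrium}

\begin{assumption}[Standing assumption on the agents]\label{ass:agents}
Each driver $g^a:[0,T]\times\bR^2\to\bR$ is continuous, and $g^a(t,\cdot)$ is
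continuously differentiable, strictly convex and has a minimizer. The concern
rates $\lambda^a$ lie in $[0,1]$ and are not all equal to $1$.
\end{assumption}

Put $\wt\lambda^a:=\lambda^a/(N-1)$. In a profile $(\pi^a)_{a\in\bA}$ of integrable
strategies, the \emph{net strategy} of agent $a$ is
\begin{equation}\label{eq:net}
 \eta^a:=\pi^a-\wt\lambda^a\sum_{b\ne a}\pi^b
 =(1+\wt\lambda^a)\pi^a-\wt\lambda^a\sum_{b\in\bA}\pi^b .
\end{equation}
Her risk is $\rho_0$, where $(\rho,X)$ solves
\begin{equation}\label{eq:risk}
 -\ud\rho_t=g(t,X_t)\,\ud t-\ip{X_t}{\ud W_t},\qquad \rho_T=-H-V_T(\eta),
\end{equation}
with $(g,H,\eta)=(g^a,H^a,\eta^a)$.

In \cite[Definition 2.4]{BLR17} this equation is required to have a unique
solution, but no class of solutions is named, so we have to fix one. We ask that
$\rho$ be of class (D) under $\bP^\theta$, and we do not ask for uniqueness. A
strategy is \emph{optimal} if it has a solution whose initial value is at most
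that of every solution for every integrable alternative. Narrower conventions
are covered in Remark \ref{rem:class}.

\begin{definition}[Equilibrium and EMPR]
Given an MPR $\theta$, an \emph{equilibrium} is a profile of integrable strategies
in which each $\pi^a$ is optimal for agent $a$ when the others are held fixed. We
call $\theta$ an \emph{equilibrium MPR} (EMPR) if it has exactly one equilibrium
and this equilibrium clears the market, that is, $\sum_a\pi^{a,2}=0$.
\end{definition}

\section{The single agent's problem and the unconstrained equilibrium}
\label{sec:single}

In this section an MPR $\theta$ is fixed and market clearing is not imposed.

\subsection{Optimality for an isolated agent}

Consider an agent with a bounded endowment $H$ and a Borel driver $g$ that is
differentiable and strictly convex in space. Put
\[
 \ell_t(x):=g(t,x)+\ip{\theta_t}{x}.
\]
In terms of the \emph{residual risk} $Y:=\rho+V(\eta)$ and the exposure
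$\zeta=\zeta(\eta)$, equation \eqref{eq:risk} reads
\begin{equation}\label{eq:plan}
 -\ud Y_t=\ell_t(X_t)\,\ud t-\ip{X_t+\zeta_t}{\ud W^\theta_t},\qquad Y_T=-H.
\end{equation}

\begin{definition}
A \emph{$\theta$-plan} for $(g,H)$ is a triple $(Y,X,\zeta)$ satisfying
\eqref{eq:plan}, with $Y$ of class (D) under $\bP^\theta$. It is \emph{tangent} if
$\nabla g(t,X_t)=-\theta_t$ a.e., that is, if $X_t$ is the minimizer of $\ell_t$.
\end{definition}

If $\eta$ is integrable, $V(\eta)$ is a square-integrable $\bP^\theta$-martingale.
The solutions of \eqref{eq:risk} then correspond exactly to the plans with
$\zeta=\zeta(\eta)$, and $\rho_0=Y_0$. If only the stock is held, say
$\zeta=p\sigma$, then with $Z:=X+\zeta$ the dynamics in \eqref{eq:plan} become
\begin{equation}\label{eq:stock}
 -\ud Y_t=\big[g(t,Z_t-p_t\sigma_t)-p_t\mu^S_tS_t\big]\ud t-\ip{Z_t}{\ud W_t}.
\end{equation}
This equation does not involve $\theta^R$. Hence \emph{a plan with $\zeta=p\sigma$
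and bounded $Y$ is a plan under every MPR}.

\begin{lemma}[Optimality is tangency]\label{lem:opt}
Let $(Y,X,\zeta)$ be a $\theta$-plan for $(g,H)$.
\begin{enumerate}[(a)]
\item If it is tangent, then every $\theta$-plan $(Y',X',\zeta')$ for $(g,H)$
satisfies $Y'\ge Y$, and $Y'_0=Y_0$ only if the two plans coincide.
\item If it is not tangent, there is a $\theta$-plan $(Y',X',\zeta')$ for $(g,H)$
with $Y'_0<Y_0$, with $Y'-Y$ bounded and with $\zeta'-\zeta\in\cH^2(\bP^\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\ell(X')\ge\ell(X)$, the difference $Y'-Y$ is a local
$\bP^\theta$-supermartingale. It is of class (D), hence a supermartingale. It
vanishes at $T$, so it is nonnegative. If it also vanishes at $0$, it is
identically zero, and so are its drift and its martingale part. The drift gives
$X'=X$, because $\ell_t$ has only one minimizer. The martingale part then gives
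$\zeta'=\zeta$.

(b) Wherever $X_t$ does not minimize $\ell_t$, the set of $h\in\bR^2$ with
\[
 0<\ell_t(X_t)-\ell_t(X_t+h)<1
\]
is open and nonempty, by continuity. So one fixed $h$ with rational coordinates
satisfies these inequalities on a predictable set $A$ of positive measure. Put
\[
 X':=X+h\one_A,\qquad \delta:=\ell(X)-\ell(X')\in[0,1],\qquad
 K_t:=\bE^\theta\Big[\int_t^T\delta_s\,\ud s\,\Big|\,\cF_t\Big].
\]
Then $K$ is bounded and $K_0>0$. By (F3),
$-\ud K=\delta\,\ud t-\ip{U}{\ud W^\theta}$ with $U\in\cH^2(\bP^\theta)$.
Subtracting this from \eqref{eq:plan} shows that
$(Y-K,\;X',\;\zeta-h\one_A-U)$ is the required plan.
\end{proof}

\subsection{The Nash equilibrium for a given price of risk}

The weights of \cite{BLR17}, which sum to one, and the accompanying constant are
\[
 w^a:=\frac1{\Lambda(1+\wt\lambda^a)},\qquad
 \Lambda:=\sum_a\frac1{1+\wt\lambda^a},\qquad
 c:=\frac1\Lambda-\sum_aw^a\wt\lambda^a .
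\]

\begin{lemma}[Removing the interaction]\label{lem:net}
We have $c>0$ and
\begin{equation}\label{eq:sum}
 \sum_aw^a\eta^a=c\sum_a\pi^a .
\end{equation}
The map $(\pi^a)\mapsto(\eta^a)$ is a bijection of the set of profiles of
integrable strategies. A profile is an equilibrium if and only if each $\eta^a$ is
optimal for the isolated agent $(g^a,H^a)$.
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:net} by $w^a$ and summing gives \eqref{eq:sum}. Now regard
\eqref{eq:net} as a linear map of $\bR^N$. Taking all $\pi^a=1$ in \eqref{eq:sum}
gives $Nc=\sum_aw^a(1-\lambda^a)>0$. If all $\eta^a$ vanish, then $\sum_a\pi^a=0$ by
\eqref{eq:sum}, and so all $\pi^a$ vanish by \eqref{eq:net}. The map is thus given by
a constant invertible matrix, and it preserves integrability in both directions.
Finally, when the other strategies are fixed, $\eta^a$ ranges over all integrable
strategies as $\pi^a$ does.
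\end{proof}

\section{The equilibrium market price of risk}\label{sec:main}

\subsection{The representative agent}

Call $(x^a)\in(\bR^2)^N$ a \emph{splitting} of $x$ if $\sum_aw^ax^a=x$. The
representative agent trades the stock only. Her endowment and her driver are
\[
 H^w:=\sum_aw^aH^a,\qquad
 g^w(t,x):=\inf\Big\{\sum_aw^ag^a(t,x^a)\ \Big|\ (x^a)\text{ is a splitting of }x\Big\}.
\]

\begin{lemma}[Optimal splittings]\label{lem:split}
The infimum is attained at exactly one splitting. A splitting is the optimal one
if and only if the gradients $\nabla g^a(t,x^a)$ are all equal. The function
$g^w(t,\cdot)$ is differentiable and strictly convex, and $\nabla g^w(t,x)$ is this
common gradient.
\end{lemma}

\begin{proof}
We omit $t$. The convex function $\sum_aw^ag^a(x^a)$ has a unique minimizer on
$(\bR^2)^N$, so its sublevel sets are compact. An optimal splitting therefore
exists, and its gradients are equal by Lagrange's rule.

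Conversely, let $(x^a)$ be a splitting of $x$ with common gradient $q$. For every
splitting $(y^a)$ of $x+h$, convexity gives
\[
 \sum_aw^ag^a(y^a)\ge\sum_aw^ag^a(x^a)+\ip qh,
\]
with strict inequality unless $(y^a)=(x^a)$. The case $h=0$ shows that $(x^a)$ is
the only optimal splitting of $x$. For $h\neq0$, take $(y^a)$ optimal and compare
it with the splitting $(x^a+h)$:
\[
 g^w(x)+\ip qh<g^w(x+h)\le\sum_aw^ag^a(x^a+h)=g^w(x)+\ip qh+o(|h|).
\]
This proves the last assertion.
\end{proof}

Minimizing the driver in \eqref{eq:stock} leads to
\begin{equation}\label{eq:G}
 G^w(t,z):=\min_{p\in\bR}\big\{g^w(t,z-p\sigma_t)-p\mu^S_tS_t\big\}.
\end{equation}
As in \cite{BLR17}, this definition presupposes that the minimum is attained. The
minimizer $\Pi(t,z)$ is unique by strict convexity. The aggregated BSDE is
\begin{equation}\label{eq:rep}
 -\ud Y^w_t=G^w(t,Z^w_t)\,\ud t-\ip{Z^w_t}{\ud W_t},\qquad Y^w_T=-H^w .
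\end{equation}
Given a solution, define
\begin{equation}\label{eq:cand}
 \pi^{*,w}:=\big(\Pi(\cdot,Z^w),0\big),\quad \zeta^w:=\pi^{*,w,1}\sigma,\quad
 X^w:=Z^w-\zeta^w,\quad \theta^*:=\big(\theta^S,-\partial_2g^w(\cdot,X^w)\big),
\end{equation}
where $\partial_i$ is the derivative in the $i$-th space coordinate.

We understand the comparison theorem in its usual form, strict part included, as
in \cite[Theorem 2.2]{EPQ97}. Precisely, let $(Y,Z)$ solve \eqref{eq:rep} with a
process $\delta\ge0$ added to the driver, and let $Y$ be of class (D) under
$\bP^\theta$. We say that \emph{comparison holds under $\theta$} if every such $Y$
satisfies $Y\ge Y^w$, with $Y_0=Y^w_0$ only when $Y=Y^w$.

When $\theta^*$ is an MPR, the individual candidates are defined by
\begin{equation}\label{eq:ind}
\begin{gathered}
 \nabla g^a(t,X^a_t)=-\theta^*_t,\qquad f^a_t:=g^a(t,X^a_t)+\ip{\theta^*_t}{X^a_t},\\
 -\ud Y^a_t=f^a_t\,\ud t-\ip{Z^a_t}{\ud W^{\theta^*}_t},\qquad Y^a_T=-H^a,\qquad
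 Y^a\text{ bounded}.
\end{gathered}
\end{equation}
The proof below shows that these processes exist and are unique. If the market is
complete under $\theta^*$, we let $J^a$ be the strategy with exposure
$\zeta^a:=Z^a-X^a$.

\subsection{The main theorem}

\begin{theorem}\label{thm}
Suppose that \eqref{eq:rep} has a solution $(Y^w,Z^w)$ with $Y^w$ bounded.
\begin{enumerate}[(i)]
\item Let $\pi^{*,w}$ be integrable under an MPR $\theta$. Suppose that comparison
holds under $\theta$, or that $\theta=\theta^*$. Then $Y^w_0$ is the minimal risk of
the representative agent, and $\pi^{*,w}$ is her unique optimal strategy.
\item Suppose that $\theta^*$ is an MPR under which the market is complete and all
$J^a$ are integrable. Then $\theta^*$ is an EMPR. In its equilibrium $(\pi^{*,a})$,
agent $a$ has net strategy $J^a$ and residual risk $Y^a$, and
\[
 Y^w=\sum_aw^aY^a,\qquad Z^w=\sum_aw^aZ^a,\qquad \pi^{*,w}=c\sum_a\pi^{*,a}.
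\]
\item Suppose that $\theta^*$ is an MPR, and let $\vartheta$ be any EMPR. If
comparison holds under $\vartheta$, or if the agents' residual risks in the
equilibrium for $\vartheta$ are bounded from below, then $\vartheta=\theta^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first-order condition in \eqref{eq:G} is $\partial_1g^w(t,X^w_t)=-\theta^S_t$.
Together with \eqref{eq:cand} it gives
\begin{equation}\label{eq:tan}
 \nabla g^w(t,X^w_t)=-\theta^*_t .
\end{equation}
By \eqref{eq:stock}, the triple $(Y^w,X^w,\zeta^w)$ is a $\theta$-plan for
$(g^w,H^w)$ under every MPR $\theta$. By \eqref{eq:tan}, it is tangent when
$\theta=\theta^*$.

\smallskip
\emph{$\triangleright$ Step 1: the representative agent.}
If $\theta=\theta^*$, then (i) is Lemma \ref{lem:opt}(a). Otherwise, let
$(Y,X,p\sigma)$ be a $\theta$-plan for $(g^w,H^w)$ and put $Z:=X+p\sigma$. By
\eqref{eq:stock} and \eqref{eq:G}, the pair $(Y,Z)$ solves \eqref{eq:rep} with an
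added term $\delta\ge0$, which vanishes only where $p=\Pi(\cdot,Z)$. Comparison
gives $Y\ge Y^w$. If $Y_0=Y^w_0$, it gives $Y=Y^w$, hence $Z=Z^w$, $\delta=0$ and
$p=\pi^{*,w,1}$. This proves (i).

\smallskip
\emph{$\triangleright$ Step 2: splitting the risk.}
Let $\theta^*$ be an MPR and let $(X^a_t)$ be the optimal splitting of $X^w_t$, which
is predictable by (F4). By Lemma \ref{lem:split} and \eqref{eq:tan}, $X^a_t$ solves
$\nabla g^a(t,\cdot)=-\theta^*_t$. It is therefore the unique minimizer of
$g^a(t,\cdot)+\ip{\theta^*_t}{\cdot}$, and so
\[
 f^a\le C:=\max_{b,t}|g^b(t,0)| .
\]
Since the splitting is optimal, \eqref{eq:plan} for the representative agent reads
\[
 -\ud Y^w_t=\sum_aw^af^a_t\,\ud t-\ip{Z^w_t}{\ud W^{\theta^*}_t}.
\]
Localization and monotone convergence give
\[
 \sum_aw^a\,\bE^{\theta^*}\!\int_0^T(C-f^a_t)\,\ud t\le CT+2\|Y^w\|_\infty .
\]
Each $f^a$ is thus integrable. By (F3), the BSDE in \eqref{eq:ind} has the unique
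class (D) solution $Y^a_t=\bE^{\theta^*}[-H^a+\int_t^Tf^a_s\,\ud s\,|\,\cF_t]$. The
process $Y^w-\sum_aw^aY^a$ is a local $\bP^{\theta^*}$-martingale of class (D) that
vanishes at $T$. Hence $Y^w=\sum_aw^aY^a$ and $Z^w=\sum_aw^aZ^a$. Each $Y^a$ is
bounded from above and their weighted sum is bounded, so each $Y^a$ is bounded.

\smallskip
\emph{$\triangleright$ Step 3: existence.}
The triple $(Y^a,X^a,\zeta^a)$ is a tangent $\theta^*$-plan for $(g^a,H^a)$. By Lemma
\ref{lem:opt}(a) and completeness, $J^a$ is the only optimal strategy of this
isolated agent. By Lemma \ref{lem:net}, there is exactly one equilibrium
$(\pi^{*,a})$, namely the profile with net strategies $J^a$. Step 2 gives
$\sum_aw^a\zeta^a=Z^w-X^w=\zeta^w$. By \eqref{eq:sum} and completeness,
\[
 c\sum_a\pi^{*,a}=\sum_aw^aJ^a=\pi^{*,w}.
\]
Since $c>0$ and $\pi^{*,w,2}=0$, the market clears. This proves (ii).

\smallskip
\emph{$\triangleright$ Step 4: uniqueness.}
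Let $\vartheta$ be an EMPR with equilibrium $(\pi^a)$. The market is complete under
$\vartheta$. Indeed, the strategy
$\one_{\{\kappa^R=0\}}\big(-\kappa^S/(\sigma^SS),\,1\big)$ has zero exposure.
Transferring it from one agent to another gives an equilibrium again, so it must
vanish.

By Lemma \ref{lem:net}, each net strategy $\eta^a$ is optimal for the isolated
agent. Let $(\wh Y^a,\wh X^a,\zeta(\eta^a))$ be a plan attaining her minimal risk.
It is tangent, by completeness and Lemma \ref{lem:opt}(b). The gradients
$\nabla g^a(\cdot,\wh X^a)$ thus all equal $-\vartheta$. By Lemma \ref{lem:split},
the $w$-weighted sum $(\wh Y,\wh X,\wh\zeta)$ of these plans is a tangent
$\vartheta$-plan for $(g^w,H^w)$. Lemma \ref{lem:opt}(a) under $\vartheta$ now gives
\[
 \wh Y\le Y^w .
\]
For the reverse inequality, note that $\wh\zeta$ has the form $p\sigma$, by
\eqref{eq:sum} and market clearing. If comparison holds under $\vartheta$, then
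$\wh Y\ge Y^w$ as in Step 1. If instead the $\wh Y^a$ are bounded from below, then
$\wh Y$ is bounded. In that case $(\wh Y,\wh X,\wh\zeta)$ is also a $\theta^*$-plan,
and Lemma \ref{lem:opt}(a) under $\theta^*$ gives $\wh Y\ge Y^w$.

So $\wh Y=Y^w$. The equality case of Lemma \ref{lem:opt}(a) under $\vartheta$ yields
$\wh X=X^w$, and therefore $\vartheta=-\nabla g^w(\cdot,\wh X)=\theta^*$.
\end{proof}

\subsection{Relation with the original statement}

\begin{remark}[The hypotheses]
Our $Y$, $Z$, $G^w$, $X^a$ and $f^a$ are written $\wt Y$, $\wt Z$, $\wt G^w$,
$\mathcal Z^a(\cdot,-\theta^*)$ and $\wt G^a(\cdot,0)$ in \cite{BLR17}; the strategies
$J^a$ are the same. Their Theorem 4.5 first assumes that \eqref{eq:rep} has a unique
solution in $\mathcal S^\infty\times\BMO$, that comparison holds and that
$\pi^{*,w}$ is integrable. The conclusion drawn from this is (i). It then adds the
conditions
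\begin{equation}\label{eq:BLR}
 \theta^*\in\BMO,\qquad \kappa^R\ne0,\qquad J^a\text{ integrable},\qquad
 |f^a|^{1/2}\in\BMO,
\end{equation}
and concludes that $\theta^*$ is the unique EMPR and that the aggregation
identities hold. By (F5) the first condition makes $\theta^*$ an MPR, so these
conclusions are (ii) and the first case of (iii).

The uniqueness proof in \cite{BLR17} applies their Lemma 4.8 to the competitor
$\vartheta$, which must therefore satisfy the analogue of \eqref{eq:BLR}. Every such
competitor falls under the second case of (iii), where no comparison is needed.
Indeed, its equilibrium plans are tangent by Step 4, so their drivers are the
processes $f^a$ formed with $\vartheta$. The residual risks are then bounded, by (F3)
and (F5).
\end{remark}

\begin{remark}[Other classes of solutions]\label{rem:class}
One may prefer to allow only bounded residual risks, and to understand comparison
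for bounded processes. Every $Y$ that we construct is bounded or is a bounded
perturbation of a given one, so the proofs are unchanged. Part (iii) then applies
to every EMPR.

One may also restrict admissibility further, for instance by requiring that
\eqref{eq:risk} have a unique solution in some smaller class. The candidate
strategies, with the risks found above, must then be assumed admissible, as they
are in \cite[Theorem 3.2]{BLR17}. This does not follow from Assumption
\ref{ass:agents}, which allows superquadratic drivers, for which even bounded
solutions fail to be unique \cite[Theorem 3.3]{DHB11}. With that assumption, (i)
and (ii) remain true, since there are only fewer alternatives to beat. Part (iii)
remains true for the competitors treated in \cite{BLR17}. Under such a $\vartheta$
each agent has an admissible tangent plan, so in Step 4 tangency follows from part
(a) of Lemma \ref{lem:opt} in place of part (b).
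\end{remark}

\section{An entropic model with two equilibria}\label{sec:example}

We now show that the two conditions in Theorem \ref{thm}(iii) cannot both be
dropped. Take
\[
 g^a(z)=\tfrac12|z|^2,\qquad H^a=0,\qquad \mu^S=0,\qquad \sigma^S=1 .
\]
This is a case of \cite[Example 4.6]{BLR17}, where uniqueness and comparison hold
among bounded solutions. The processes $Y^w$, $Z^w$, $\theta^*$, $f^a$ and $\zeta^a$
all vanish. So \eqref{eq:BLR} holds, and $\theta^*=0$ is an EMPR, as soon as the
market is complete under $\bP$.

The construction is a variation on an example of Schachermayer \cite{Sch03}, in
which an additional asset changes an exponential investor's optimal portfolio
although she does not hold it.

\begin{proposition}
In this model there is a bounded $H^D$ such that the market is complete under
$\bP$ and there is an EMPR $\vartheta\ne0$.
\end{proposition}

\begin{proof}
\emph{$\triangleright$ A doubling scheme.}
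Let $u_1:=1$. Given $u_k>0$, choose $q_k\in(0,1)$ so small that
$q_k(u_k-\log q_k)^2\le2^{-k}$, and set
\[
 p_k:=1-(1-q_k)e^{-u_k}\in(q_k,1),\qquad v_k:=u_k+\log(p_k/q_k),\qquad u_{k+1}:=2v_k .
\]
Then $q_kv_k^2\le2^{-k}$. Fix times $0=t_0<t_1<\cdots$ increasing to $T$. Let $A_k$
be an event of probability $p_k$ determined by $W^R_{t_{2k-1}}-W^R_{t_{2k-2}}$, and
let $\varepsilon_k$ be the sign of $W^S_{t_{2k}}-W^S_{t_{2k-1}}$. Put $C_1:=\Omega$,
$C_{k+1}:=C_k\cap A_k\cap\{\varepsilon_k=-1\}$ and
\[
 L_k:=\frac{q_k}{p_k}\one_{C_k\cap A_k}+e^{u_k}\one_{C_k\setminus A_k}+\one_{C_k^c},
 \qquad D:=\prod_kL_k,\qquad \Gamma:=\sum_kv_k\varepsilon_k\one_{C_k\cap A_k}.
\]
Since $\bP(C_k)\le2^{1-k}$, almost surely only finitely many terms are nontrivial.
By induction,
\[
 1-\sum_{j<k}\big(\log L_j+v_j\varepsilon_j\one_{C_j\cap A_j}\big)=u_k\one_{C_k},
 \qquad\text{and hence}\qquad \log D+\Gamma=1 .
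\]

\emph{$\triangleright$ The second pricing measure.}
The products $L_1\cdots L_k$ form a martingale of mean one. They equal $D$ outside
$C_{k+1}$, and $\bE[L_1\cdots L_k\one_{C_{k+1}}]=\prod_{j\le k}(q_j/2)\to0$. So
$\bE[D]=1$. The positive martingale $D_t:=\bE[D|\cF_t]$ is a stochastic integral
against $W^R$ on each $[t_{2k-2},t_{2k-1}]$ and is constant on each
$[t_{2k-1},t_{2k}]$. It is therefore the density process of an MPR
$\vartheta=(0,\vartheta^R)$, and $\vartheta\neq0$ because $q_1\ne p_1$.

Under $\bP^\vartheta$ the process $W^S$ is still a Brownian motion. Writing each
$\varepsilon_k$ as a stochastic integral over $[t_{2k-1},t_{2k}]$ gives
\[
 \Gamma=\int_0^T\phi_t\,\ud W^S_t,\qquad
 \bE^\vartheta\!\int_0^T\phi_t^2\,\ud t=\sum_kv_k^2\,\bP^\vartheta(C_k\cap A_k)
 \le\sum_kq_kv_k^2\le1 .
\]

\emph{$\triangleright$ The derivative.}
The payoff $F:=\arctan W^R_T$ completes the market under $\bP$, since its price is a
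smooth function of $(t,W^R_t)$ with positive space derivative. In the same way,
$F':=\arctan\big(W^R_T+\int_0^T\vartheta^R_t\,\ud t\big)$ completes it under
$\bP^\vartheta$. Consider $H^D=F+sF'$ with $s\in\bR$. Under either measure,
$\kappa^R$ is an affine function of $s$ whose two coefficients do not vanish
together. The sets $\{\kappa^R=0\}$ are thus disjoint for distinct $s$, and only
countably many of them have positive measure. We fix an $s$ for which the market is
complete under both measures.

\emph{$\triangleright$ The equilibrium.}
Let $Y_t:=\log D_t+\int_0^t\phi\,\ud W^S-1$, so that $Y_T=0$. The process $1/D_t$ is
a $\bP^\vartheta$-martingale, and $\log D=1-\Gamma$ is $\bP^\vartheta$-integrable. By
concavity of the logarithm,
\[
 1-1/D_t\le\log D_t\le\bE^\vartheta[\log D\,|\,\cF_t],
\]
so $Y$ is of class (D) under $\bP^\vartheta$. Moreover
$\ud\log D_t=\frac12|\vartheta_t|^2\ud t-\ip{\vartheta_t}{\ud W^\vartheta_t}$. Hence
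$(Y,-\vartheta,(\phi,0))$ is a tangent $\vartheta$-plan for every agent. By Lemmas
\ref{lem:opt}(a) and \ref{lem:net}, there is exactly one equilibrium, and all its
net strategies equal $(\phi/S,0)$. It clears the market by \eqref{eq:sum}.
\end{proof}

The second equilibrium persists if the entropic risk is defined by the explicit
formula $\log\bE[e^{-\xi}]$. Indeed, if $\bE^\vartheta[\xi]=0$, then Jensen's
inequality gives $\log\bE[e^{-\xi}]=\log\bE^\vartheta[e^{\Gamma-\xi}]-1\ge-1$, with
equality only for $\xi=\Gamma$.

\section{Conclusion}\label{sec:concl}

In terms of net strategies, the economy of \cite{BLR17} has no interaction, and the
concern rates only determine the weight $w^a$ of each agent in the clearing
condition. Individual optimality and optimal aggregation are then both expressed by
the equations $\nabla g^a(t,X^a_t)=-\theta_t$, from which the theorem follows.
Solvability of the aggregated BSDE, the martingale property of the candidate
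density, completeness and integrability remain hypotheses, to be checked in each
model.

\appendix
\section{Notation and standard results}\label{app}

All processes are predictable, and integrands and strategies are identified when
they agree $\bP\otimes\mathrm{Leb}$-a.e. In a BSDE the first component is
continuous, the drift is a.s.\ integrable in time, and the Brownian integrand is
a.s.\ square integrable in time. We write $\mathcal S^\infty$ for the bounded
continuous processes and $\cH^2(\bP^\theta)$ for the processes $Z$ with
$\bE^\theta\int_0^T|Z_t|^2\ud t<\infty$. The space $\BMO$ consists of those $Z$ for
which $\bE[\int_\tau^T|Z_t|^2\ud t\,|\,\cF_\tau]$ is bounded uniformly over stopping
times $\tau\le T$. A process $Y$ is of \emph{class (D)} if the family $(Y_\tau)$,
indexed by these stopping times, is uniformly integrable.

Let $\theta$ be an MPR. We use the following facts.
\begin{itemize}
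\item[(F1)] $W^\theta$ is a $\bP^\theta$-Brownian motion, and every
$\bP^\theta$-martingale is a constant plus a stochastic integral against $W^\theta$
(Girsanov's theorem and \cite[Lemma 1.6.7]{KS98}).
\item[(F2)] A local martingale of class (D) is a martingale. A local
supermartingale of class (D) is a supermartingale.
\item[(F3)] Let $\xi$ be bounded and $\cF_T$-measurable, and let
$\bE^\theta\int_0^T|\delta_t|\,\ud t<\infty$. The equation
$-\ud K=\delta\,\ud t-\ip{U}{\ud W^\theta}$, $K_T=\xi$, has exactly one solution
with $K$ of class (D) under $\bP^\theta$, given by
$K_t=\bE^\theta[\xi+\int_t^T\delta_s\,\ud s\,|\,\cF_t]$. If $\delta$ is bounded, then
$U\in\cH^2(\bP^\theta)$. This follows by applying (F1) to the martingale
$K+\int_0^\cdot\delta_s\,\ud s$ and (F2) to the difference of two solutions.
\item[(F4)] Let $\varphi(\alpha,y)$ be measurable in a parameter $\alpha$ and
continuous in $y\in\bR^d$, with a unique minimizer for each $\alpha$. Then the
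minimum and the minimizer are measurable in $\alpha$ \cite[Theorem 14.37]{RW98}.
This applies to $G^w$ and $\Pi$. It also applies to $g^w$ and the optimal
splitting, on writing $x^a=x+y^a$ with $\sum_aw^ay^a=0$.
\item[(F5)] Every $\vartheta=(\theta^S,\vartheta^R)\in\BMO$ is an MPR, and the space
$\BMO$ is the same under $\bP$ and under $\bP^\vartheta$
\cite[Theorems 2.3 and 3.6]{Kaz94}. We use this only to compare our hypotheses with
those of \cite{BLR17}.
\end{itemize}

\begin{thebibliography}{HPdR10}

\bibitem[BEK05]{BEK05} P.~Barrieu and N.~El Karoui, \emph{Inf-convolution of risk
measures and optimal risk transfer}, Finance Stoch. \textbf{9} (2005), 269--298.

\bibitem[BG23]{BG23} N.~B\"auerle and T.~G\"oll, \emph{Nash equilibria for relative
investors via no-arbitrage arguments}, Math. Methods Oper. Res. \textbf{97} (2023),
1--23. arXiv:2111.02310.

\bibitem[BLR17]{BLR17} J.~Bielagk, A.~Lionnet and G.~dos Reis, \emph{Equilibrium
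pricing under relative performance concerns}, SIAM J. Financial Math. \textbf{8}
(2017), 435--482. arXiv:1511.04218.

\bibitem[DHB11]{DHB11} F.~Delbaen, Y.~Hu and X.~Bao, \emph{Backward SDEs with
superquadratic growth}, Probab. Theory Related Fields \textbf{150} (2011), 145--192.
arXiv:0902.3316.

\bibitem[EPQ97]{EPQ97} N.~El Karoui, S.~Peng and M.~C.~Quenez, \emph{Backward
stochastic differential equations in finance}, Math. Finance \textbf{7} (1997), 1--71.

\bibitem[ET15]{ET15} G.-E.~Espinosa and N.~Touzi, \emph{Optimal investment under
relative performance concerns}, Math. Finance \textbf{25} (2015), 221--257.

\bibitem[FdR11]{FdR11} C.~Frei and G.~dos Reis, \emph{A financial market with
interacting investors: does an equilibrium exist?}, Math. Financ. Econ. \textbf{4}
(2011), 161--182.

\bibitem[HPdR10]{HPdR10} U.~Horst, T.~A.~Pirvu and G.~dos Reis, \emph{On
securitization, market completion and equilibrium risk transfer}, Math. Financ. Econ.
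\textbf{2} (2010), 211--252.

\bibitem[KS98]{KS98} I.~Karatzas and S.~E.~Shreve, \emph{Methods of Mathematical
Finance}, Springer, 1998.

\bibitem[Kaz94]{Kaz94} N.~Kazamaki, \emph{Continuous Exponential Martingales and BMO},
Lecture Notes in Math. 1579, Springer, 1994.

\bibitem[RW98]{RW98} R.~T.~Rockafellar and R.~J.-B.~Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem[Sch03]{Sch03} W.~Schachermayer, \emph{A super-martingale property of the
optimal portfolio process}, Finance Stoch. \textbf{7} (2003), 433--456.

\end{thebibliography}
\end{document}
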